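# Convex Relaxation for Multivariate Linear Regression with Mostly Mismatched Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses and predictors come from different files, some of them may be paired incorrectly. Existing guarantees for restoring the pairing efficiently from noisy data either limit the fraction of mismatches or need about as many responses as predictors. We show that a relaxation over doubly stochastic matrices, proposed without analysis by Slawski, Ben-David and Li, needs neither assumption, and we locate its phase transition. For $n$ observations, $d$ Gaussian predictors and a coefficient matrix of rank $r=n^{o(1)}$, put
$$\delta_*=\sqrt{\frac{2n\log n}{(n-d-1)\,r}} .$$
Suppose $\delta_*\to0$ and there is no noise. The relaxation then recovers every permutation with a fraction $(1+\varepsilon)\delta_*$ of correct pairs, even one chosen after seeing the data. For a given permutation with a fraction $(1-\varepsilon)\delta_*$, it puts vanishing weight on the true matches. We also determine the phase diagram when $r$ is proportional to $\log n$. With noise, any fixed fraction of correct pairs suffices for exact recovery in polynomial time, at constant signal-to-noise ratio, with $n=2d$ and stable rank of order $\log n$.

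## 1 Introduction

Regression data are often assembled from two files, one holding the predictors and one the responses. If the files are merged without unique identifiers, some responses end up next to the wrong predictors, and the analyst is not told which. These errors need not be haphazard. Record linkage tends to confuse similar units, and an agency that swaps records for confidentiality chooses the swaps after looking at the data. How many pairs must be correct for the true correspondence to be efficiently recoverable, whatever has happened to the others?

Slawski, Ben-David and Li (2020) showed that order $\log n$ responses per unit allow recovery at constant signal-to-noise ratio (SNR). Their method treats mismatches as outliers and requires their fraction to be a small constant. They raise two questions. The first is whether a fraction $1-\delta$ can be tolerated for every fixed $\delta>0$. The second is whether it helps to use the fact that a mismatched response belongs to some other row. For the second they formulate convex relaxations, which showed little gain in their experiments. We prove that one of these relaxations answers both questions for permutations.

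*Related Work.* For a scalar response, the statistical limits of permutation recovery are studied by Pananjady et al. (2018) and Lufkin et al. (2024). Efficient methods need few mismatches (Slawski and Ben-David, 2019; Mazumder and Wang, 2021) or essentially noiseless data (Hsu et al., 2017).

For multiple responses, Zhang et al. (2022) give information-theoretic lower bounds. The closest algorithmic result is the one-step estimator of Zhang and Li (2023). It handles a fixed permutation with at most $c_0n$ mismatches when $n/d$ exceeds a power of $\log n$, and it works at constant SNR if the stable rank is much larger than $\log^4n$. Fully shuffled data can be matched efficiently when the coefficient matrix is square and orthogonal (Niu et al., 2026; Huang et al., 2026). Li (2025) gives evidence that the fully shuffled problem is hard when there are far fewer responses than predictors, a regime that our results include.

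Emiya et al. (2014) report that a convex relaxation of the permutation almost always fails in their experiments. Massoulié et al. (2026) study the doubly stochastic relaxation for graph alignment. We know of no recovery guarantee for it in regression. Our approach follows Candès and Tao (2005) in deriving uniform recovery from a restricted isometry, and Donoho and Tanner (2009) in seeking the exact transition. Dasarathy et al. (2015) recover matrices with few entries per row and column from two-sided sketches based on expanders. Here the two sides of the sketch are dense and dependent, and their null space contains the truth.

*Contributions.* We prove a recovery bound that holds simultaneously for all permutations with enough correct pairs (Theorem 1). We find the sharp constant and show that the transition is all-or-nothing (Theorem 2). We compute the phase boundary for logarithmically many responses (Theorem 3). Finally, we obtain exact recovery from noisy data (Proposition 1).

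*Outline.* The model and methods are given in §2 and the results in §3. Limitations are discussed in §4. All proofs are in the appendices.

*Notation.* For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ the entrywise $\ell_1$-norm. The stable rank is $\operatorname{srank}(B)=\|B\|_F^2/\|B\|_2^2$. The sets of $n\times n$ permutation and doubly stochastic matrices are $\mathcal P$ and $\mathcal D$. A matrix is *monomial* if it has at most one nonzero entry in each row and column. The all-ones vector is $\mathbf 1$. Constants $C,c>0$ may change from line to line, and "whp" means with probability tending to one.

## 2 Problem statement and proposed approach

### 2.1 Setup

We observe $X\in\mathbb R^{n\times d}$ and
$$Y=\Theta^*(XB^*+\sigma E)\in\mathbb R^{n\times m},\tag{1}$$
where $B^*\ne0$ and $\Theta^*\in\mathcal P$ are unknown. The fraction of correct pairs is $\delta=\operatorname{tr}(\Theta^*)/n$, and their positions are unknown. We write $\mathsf{SNR}=\|B^*\|_F^2/(\sigma^2m)$.

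*Assumptions.*

- The matrices $X$ and $E$ are independent with i.i.d. $N(0,1)$ entries. The methods below use $X$ only through its column space, so an unknown covariance of the predictors can be absorbed into $B^*$.
- The permutation may depend on $(X,E)$, unless we call it *fixed*.

Let $P$ be the orthogonal projection onto the complement of $\operatorname{range}([\mathbf 1\;X])$. Its rank is $p=n-d-1\ge1$.

### 2.2 Approach

We look for the fractional re-pairing that changes the data least while making the linear model fit:
$$\widehat\Theta\in\operatorname*{argmax}_{\Theta\in\mathcal D}\ \operatorname{tr}\Theta\quad\text{subject to}\quad\|P\Theta Y\|_F\le2\sigma\sqrt{pm}.\tag{2}$$
For $\sigma=0$ this is a linear program without tuning parameters. Exchanging objective and constraint gives the method DS-cons of Slawski et al. (2020), here with an intercept. The target is $\Theta^{*\top}$, and the error is the average weight placed on wrong matches,
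$$\operatorname{err}(\widehat\Theta)=1-\frac{\operatorname{tr}(\widehat\Theta\Theta^*)}{n}=\frac{\|\widehat\Theta-\Theta^{*\top}\|_1}{2n}.$$
All statements about $\widehat\Theta$ hold for every solution of (2).

With noise, $\widehat\Theta$ need not be a permutation. For exact recovery we use the assignment iteration
$$\Theta_{t+1}\in\operatorname*{argmin}_{\Theta\in\mathcal P}\big\|\Theta Y-\big(I-\tfrac npP\big)\Theta_tY\big\|_F .\tag{3}$$
It matches the responses to approximate leave-one-out fitted values. It relates to (2) as iterative hard thresholding (Blumensath and Davies, 2009) relates to $\ell_1$-minimization.

## 3 Main results

Put
$$r=\big\lfloor \min\{\operatorname{srank}(B^*),\sqrt n\}\big\rfloor,\qquad\eta=\sqrt{\frac{n\log n}{pr}},\qquad\delta_*=\sqrt2\,\eta .$$
If $\sigma=0$, program (2) depends on $B^*$ only through its range. We may then assume that the nonzero singular values are equal, so that the stable rank is the rank.

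The residuals can be viewed as about $pr$ linear measurements of an $n\times n$ matrix. To describe them, define
$$q(H,H')=\frac{n\,\langle PHXB^*,PH'XB^*\rangle}{p\,\|B^*\|_F^2},\qquad\Delta(H,H')=q(H,H')-\langle H,H'\rangle+\frac{\operatorname{tr}H\operatorname{tr}H'}n .$$
The measurements annihilate the identity. Apart from that direction, they are nearly isometric on monomial matrices.

**Lemma 1.** *There are universal constants $C_0,C\geq 1$ such that, if $\eta\le1$, then with probability at least $1-C/n$,*
$$|\Delta(H,H')|\le C_0\eta\,\|H\|_F\|H'\|_F\quad\text{for all monomial }H,H'.$$

**Theorem 1.** *There is a universal constant $C$ such that, with probability at least $1-C/n$, simultaneously for all $\Theta^*\in\mathcal P$ with $\delta\ge C\eta$,*
$$\operatorname{err}(\widehat\Theta)\le\frac{16}{\delta\sqrt{\mathsf{SNR}}}.$$
*In particular, $\widehat\Theta=\Theta^{*\top}$ if $\sigma=0$.*

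The same proof covers DS-cons when it is given the true number of mismatches.

The condition reads $(n-d-1)\,r\gtrsim n\log n/\delta^2$. For $d\le n/2$, any fixed fraction of mismatches is therefore tolerated once the stable rank is a large multiple of $\log n$. With more responses, both $\delta$ and $1-d/n$ may tend to zero.

### The Sharp Threshold

**Theorem 2.** *Suppose $B^*$ has $r\le\sqrt n$ nonzero singular values, all equal, and $\delta_*\to0$. Fix $\varepsilon\in(0,1)$.*

*(a) Whp, simultaneously for all $\Theta^*\in\mathcal P$ with $\delta\ge(1+\varepsilon)\delta_*$,*
$$\operatorname{err}(\widehat\Theta)\le\frac{C}{\varepsilon\delta\sqrt{\mathsf{SNR}}},$$
*where $C$ is universal. In particular, $\widehat\Theta=\Theta^{*\top}$ if $\sigma=0$.*

*(b) Suppose also that $\log r=o(\log n)$, and that $\sigma=0$ or $\delta_*^2\,\mathsf{SNR}\to\infty$. For fixed $\Theta^*$ with $\delta\le(1-\varepsilon)\delta_*$, we have $\operatorname{err}(\widehat\Theta)\to1$ in probability. If $d=o(n)$, this holds simultaneously for all such $\Theta^*$.*

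We add three comments.

i) For $d=n/2$ the threshold is $\delta_*\sim2\sqrt{\log n/r}$, so $o(d)$ correct pairs suffice. An oracle that identified the correct pairs and discarded the others could not even determine $B^*$. The gain comes from the matching structure.

ii) In compressed sensing, the threshold for recovering all signals differs from the threshold for a fixed signal (Donoho and Tanner, 2009). Here the two agree to first order, so an adversary does not shift the threshold.

iii) The constant has a heuristic explanation. The convex hull of $n$ standard Gaussian points contains a ball of radius about $\sqrt{2\log n}$. Keeping weight $t$ on the observed pairing leaves residuals of norm $t\sqrt{pr/n}$ per row. The remaining weight can cancel them when $t\le\delta_*$. Spurious solutions thus reach trace $\delta_*n$, while the truth has trace $\delta n$.

### Logarithmically Many Responses

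When $r\asymp\log n$, the transition occurs at a constant $\delta$. For $\delta,\rho\in(0,1)$ and $\kappa=1-\delta$, let
$$\gamma_*(\delta,\rho)=\max_{a\in\mathbb R^3,\;b\in\mathbb R^2}\ \frac{(\kappa a_3+\delta b_2)^2}{\kappa\|a\|_2^2+\delta\|b\|_2^2}$$
subject to $\kappa a_1+\delta b_1=0$ and
$$a_1-a_2\ge1,\qquad\rho\|a\|_2\le a_1,\qquad\rho\|b\|_2\le1+b_1 .\tag{4}$$
Set $\gamma_*=0$ if the constraints are infeasible.

**Theorem 3.** *Let $\sigma=0$, $\operatorname{rank}(B^*)/\log n\to\alpha\in(0,\infty)$ and $d/n\to\gamma\in(0,1)$. Let $\Theta^*$ be fixed, with fraction of correct pairs tending to $\delta\in(0,1)$. Put $\rho=\sqrt{1-e^{-2/\alpha}}$.*

*(a) If $\gamma<\gamma_*(\delta,\rho)$, then $\operatorname{err}(\widehat\Theta)\to0$ in probability. If also $\alpha\ge12$, then $\widehat\Theta=\Theta^{*\top}$ whp.*

*(b) If $\gamma>\gamma_*(\delta,\rho)$, then $\operatorname{err}(\widehat\Theta)\ge c$ whp, for some $c>0$.*

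In (4), the smallest possible $a_1$ is $\rho/(\rho+\sqrt{1-\rho^2})$, and the largest possible $-b_1$ is $1/(1+\rho)$. Hence $\gamma_*>0$ exactly when
$$\frac{\delta}{1-\delta}>\frac{\rho(1+\rho)}{\rho+\sqrt{1-\rho^2}}.\tag{5}$$
For small $\gamma$, the tolerable fraction of mismatches thus tends to $1/3$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.

Compare this with the noiseless form of the group lasso of Slawski et al. (2020), which minimizes $\sum_i\|y_i-B^\top x_i\|_2$. Along $B=tB^*$, the law of large numbers shows that the left derivative at $t=1$ is
$$n\,\mathbf E\|B^{*\top}x_1\|_2\,\big(\kappa/\sqrt2-\delta+o(1)\big).$$
That estimator therefore fails for $\kappa>2-\sqrt2$, however many responses there are. The boundary (5) passes this value at $\alpha\approx4.2$. The relaxations were tested in that paper with $m/\log n<2.5$, which may explain why they showed little advantage.

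### Restoring Correspondence from Noisy Data

**Proposition 1.** *There is a universal constant $C$ such that the following holds with probability at least $1-C/n$, simultaneously for all $\Theta^*\in\mathcal P$. Whenever $\Theta_t$ matches at least a fraction $C(\eta+\mathsf{SNR}^{-1/2})$ of the rows correctly, step (3) divides the number of mismatches by at least four.*

If $\delta\ge C(\eta+\mathsf{SNR}^{-1/2})$, one may start from $\Theta_0=I$. After $O(\log n)$ assignment problems the correspondence is exact, and least squares gives the same estimate of $B^*$ as on the unshuffled data. For fixed $\delta$ and $d\le n/2$, this needs only constant SNR and stable rank of order $\log n$. At bounded SNR, order $\log n$ responses are necessary for any method (Zhang et al., 2022).

## 4 Conclusion

With enough responses, a single convex program restores a file in which almost all pairs are wrong, however the errors were chosen. Each additional response adds $n-d-1$ measurements of the permutation, which methods based on outlier removal leave unused. For data confidentiality, this means that in model (1) no swapping rule protects the links if it leaves a fraction $C(\eta+\mathsf{SNR}^{-1/2})$ of the records in place.

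The results have limitations. We assume a Gaussian design and do not treat missing or one-to-many matches. The converse in Theorem 2 requires $r=n^{o(1)}$, and Theorem 3 gives only almost exact recovery when $\alpha<12$. Finally, the thresholds are those of program (2), and other algorithms may need fewer correct pairs.

## Appendix A. Proofs of Lemma 1 and Theorem 1

Throughout the appendices, $Q=\Theta^*$ has ones at the positions $(i,\theta(i))$, and $Y_0=XB^*+\sigma E$. Substituting $W=\Theta Q$ turns (2) into maximizing $\langle W,Q\rangle$ over all $W\in\mathcal D$ with $\|PWY_0\|_F\le2\sigma\sqrt{pm}$. We call such $W$ *feasible*; this does not depend on $Q$. The truth is $W=I$. We write $H=W-I$ and $h_i=1-W_{ii}$, so that $\operatorname{err}=\|h\|_1/n$.

### Proof of Lemma 1

(I) *Reduction to equal singular values.* Let $b_1^2,\dots,b_d^2$ be the eigenvalues of $B^*B^{*\top}$. The vector $(rb_j^2/\|B^*\|_F^2)_j$ lies in $[0,1]^d$ and sums to $r$. It is therefore a convex combination of at most $d$ zero-one vectors with $r$ ones. Hence $B^*B^{*\top}/\|B^*\|_F^2$ is a convex combination of at most $d$ matrices $UU^\top/r$ with $U^\top U=I_r$. Since $q$ is linear in this matrix, it suffices to treat $B^*=U$ with failure probability $O(n^{-4})$.

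Let $V=XU$, a standard Gaussian matrix with rows $v_i$, and let $\bar V=[\mathbf 1\;V]$. Let $R$ project onto $\operatorname{range}(\bar V)^\perp$, which has dimension $n'=n-r-1$. Given $V$, the range of $P$ is a uniformly distributed $p$-dimensional subspace of $\operatorname{range}(R)$. Note that $\eta\le1$ implies $r\ge\log n$.

(II) *An entropy bound.* Let $\mathcal M$ be the set of monomial matrices with Frobenius norm at most one. Writing $V_T$ for the rows of $V$ in $T$, put
$$K=\max_{T\ne\emptyset}\frac{\|V_T\|_2}{\sqrt{r+|T|\log(en/|T|)}} .$$
The Gaussian tail bound for the spectral norm and a union bound give $\mathbf P(K>C+u)\le e^{-ru^2/2}$. Thus $K\le C$ with probability $1-n^{-4}$, and $\|K\|_{L_s}\le C$ for $s=4\log n$.

For $H\in\mathcal M$ we have $\|HV\|_F\le CK\sqrt r$. Delete the $t$ largest entries of $H$ in absolute value, and call the result $H_t$. Then $H_t^\top H_t=\operatorname{diag}(w)$ with $0\le w_j\le1/t$ and $\sum_jw_j\le1$. So $tw$ is a convex combination of indicators of sets of size at most $t$, and
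$$\|H_tV\|_2^2\le K^2\big(r/t+\log(en/t)\big).$$
To approximate $HV$ within $Ku$ in spectral norm, it therefore suffices to keep and discretize
$$t(u)\le\min\big\{n,\;C(1+r/u^2+ne^{-cu^2})\big\}$$
entries. There are at most $n^{2t(u)}$ supports, so the logarithm of the covering number is at most $t(u)\log(Cn^3/u)$ for $u\le C\sqrt r$. The entropy integral of Lemma E.1 thus satisfies
$$\mathcal J(\{HV:H\in\mathcal M\})\le CK\sqrt{\log n}\,\big(\sqrt n+\sqrt r\log(er)\big)\le CK\sqrt{n\log n}.$$
The same bound holds for $\{R(H+H')V:H,H'\in\mathcal M\}$.

(III) *The projection $R$.* By standard Gaussian concentration, with probability $1-O(n^{-4})$,
$$\max_{i,j}\big|\langle v_i,v_j\rangle-r\,\mathbb I(i=j)\big|\le C\sqrt{r\log n},\qquad\|\bar V^\top\bar V/n-I\|_2\le C\sqrt{r/n}.\tag{6}$$
Summing over rows and using Cauchy–Schwarz gives
$$\langle HV,H'V\rangle/r=\langle H,H'\rangle+O(\eta)\qquad(H,H'\in\mathcal M).\tag{7}$$
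We claim that, with the same probability,
$$\|V^\top HV-(\operatorname{tr}H)I_r\|_F+\|\mathbf 1^\top HV\|_2\le C\sqrt{n\log n}\qquad(H\in\mathcal M).\tag{8}$$
The second term is at most $\|V\|_2$. For the first, let $V'$ be an independent copy of $V$, and put $V_\pm=(V\pm V')/\sqrt2$. By Jensen's inequality, the $L_s$-norm of the supremum does not decrease if we replace the matrix by
$$V^\top HV-V'^\top HV'=V_+^\top HV_-+V_-^\top HV_+ .$$
Since $V_+$ and $V_-$ are independent, Lemma E.1 and (II) bound this norm by $C(\sqrt{n\log n}+r)$. Markov's inequality with $s=4\log n$ proves (8).

Now $I-R=\bar V(\bar V^\top\bar V)^{-1}\bar V^\top$. By (6) and (8), together with $|\operatorname{tr}H|\le\sqrt n$ and $\sqrt{r/n}\le\eta$,
$$\langle(I-R)HV,(I-R)H'V\rangle/r=\operatorname{tr}H\operatorname{tr}H'/n+O(\eta).$$
Subtracting this from (7) yields
$$\langle RHV,RH'V\rangle/r=\langle H,H'\rangle-\operatorname{tr}H\operatorname{tr}H'/n+O(\eta).\tag{9}$$

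(IV) *From $R$ to $P$.* Condition on $V$ with $K\le C$. Realize $P$ as the projection onto $\operatorname{range}(RG)$, where $G$ is an $n\times p$ standard Gaussian matrix. Rotation invariance gives $\mathbf E[RGG^\top R\mid P]=n'P$. Hence
$$n'\|PZ\|_F^2-p\|RZ\|_F^2=\mathbf E\big[\|G^\top RZ\|_F^2-p\|RZ\|_F^2\,\big|\,P\big].$$
By Jensen's inequality, Lemma E.1 and (II), the supremum of the absolute value over $Z=(H\pm H')V$ has $L_s$-norm at most
$$C\big(n\log n+\sqrt{prn\log n}\big)\le C\eta pr .$$
Markov's inequality and polarization give $(n'/n)\,q(H,H')=\langle RHV,RH'V\rangle/r+O(\eta)$. The lemma follows from (9) and $n'/n=1+O(\eta)$. ∎

### Proof of Theorem 1

Let $\|A\|_{\mathcal M}$ be the norm with unit ball $\operatorname{conv}\mathcal M$. By bilinearity, Lemma 1 gives
$$|\Delta(A,A')|\le C_0\eta\|A\|_{\mathcal M}\|A'\|_{\mathcal M}\quad\text{for all }A,A'.$$

**Lemma A.1.** *If $F$ is doubly substochastic and $w\in\mathbb R_+^n$, then the matrix with entries $\max(w_i,w_j)F_{ij}$ has $\mathcal M$-norm at most $\sqrt2\|w\|_2$.*

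*Proof.* The matrix $F$ is a convex combination of partial permutation matrices. For each of these, the weighted matrix is monomial with squared Frobenius norm at most $2\|w\|_2^2$. ∎

For $W\in\mathcal D$, the off-diagonal entries $W_{ij}/\max(h_i,h_j)$, with $0/0=0$, form a doubly substochastic matrix. Hence $\|H\|_{\mathcal M}\le3\|h\|_2$.

Assume $C_0\eta\le1/12$. By Gaussian concentration and a union bound, with probability at least $1-1/n$,
$$\|P\Pi E\|_F\le\sqrt{pm}+2\sqrt{n\log n}\le2\sqrt{pm}\quad\text{for all }\Pi\in\mathcal P .$$
By convexity this extends to $\mathcal D$. So every $W\in\mathcal D$ with $PWXB^*=0$ is feasible, including $I$. Moreover, every feasible $W$ satisfies
$$q(H,H)\le n\zeta^2,\qquad\zeta:=4/\sqrt{\mathsf{SNR}} .$$
Applying Lemma 1 to $(H,H)$ gives
$$\|h\|_2^2-\|h\|_1^2/n\le n\zeta^2+\tfrac34\|h\|_2^2,\qquad\text{so}\qquad\sqrt n\,\|h\|_2\le2(\|h\|_1+n\zeta).$$
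Since $q(Q,Q)\le13n/12$, Cauchy–Schwarz gives $|q(H,Q)|\le1.1\,n\zeta$. Therefore, for all feasible $W$ and all $Q$,
$$\langle H,Q\rangle+\delta\|h\|_1=q(H,Q)-\Delta(H,Q)\le2n\zeta+6C_0\eta\|h\|_1 .\tag{10}$$
At a maximizer, $\langle H,Q\rangle\ge0$. If $\delta\ge12C_0\eta$, we obtain $\|h\|_1\le4n\zeta/\delta$. ∎

## Appendix B. Proof of Theorem 2

We keep $V,R,n'$ and work on the events of Appendix A. We prove two claims for every fixed $\varepsilon'\in(0,1)$.

*Claim 1.* Whp, for all feasible $W$ and all $Q$ with $\delta\le12C_0\eta$,
$$\langle H,Q\rangle+\delta\|h\|_1\le(1+\varepsilon')\delta_*\|h\|_1+3n\zeta .$$

*Claim 2.* Let $\log r=o(\log n)$, and let $Q$ be fixed with $\delta\le\delta_*$. Whp there is $W\in\mathcal D$ with $PWV=0$ and $\langle W,Q\rangle\ge(1-\varepsilon')\delta_*n$. If $d=o(n)$, this holds for all $Q$ simultaneously.

Part (a) follows from Theorem 1 when $\delta\ge12C_0\eta$, and otherwise from Claim 1 with $\varepsilon'=\varepsilon/2$. In part (b) we have $\zeta=o(\delta_*)$, so the two claims show that a maximizer satisfies
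$$\frac{\|h\|_1}n\ge\frac{(1-\varepsilon'-o(1))\delta_*-\delta}{(1+\varepsilon')\delta_*-\delta}\ge1-\frac{2\varepsilon'+o(1)}\varepsilon .$$
As $\varepsilon'$ is arbitrary, (b) follows.

### Proof of Claim 1

(I) *Reduction to diffuse matrices.* If $\|h\|_1\le n\zeta/\sqrt\eta$, the claim follows from (10). Otherwise, by the identity in (10), it suffices to show $-\Delta(H,Q)\le(1+\varepsilon')\delta_*\|h\|_1$.

Rescale $H$ and $h$ so that $\|h\|_1=n$. Then $q(H,H)\le\eta n$, and Lemma 1 yields
$$\|h-\mathbf 1\|_2^2+\sum_{i\ne j}H_{ij}^2\le\eta n+9C_0\eta\big(n+\|h-\mathbf 1\|_2^2\big).$$
The left side is therefore $O(\eta n)$.

Put $F_{ij}=H_{ij}/\max(1,h_i,h_j)$ for $i\ne j$, and $F_{ii}=0$. Then $F$ is doubly substochastic and $\|F\|_F^2=O(\eta n)$. Lemma A.1 with $w=(h-\mathbf 1)_+$ gives $\|H+I-F\|_{\mathcal M}\le3\|h-\mathbf 1\|_2$. Since $\Delta(I,\cdot)=0$,
$$\Delta(H,Q)=\Delta(F,Q)+o(\eta n).$$

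(II) *Sampling.* We use Maurey's empirical method (Pisier, 1981). Fix an integer $L$. Let $S=\Pi_1+\dots+\Pi_L$, where the $\Pi_l$ are independent random partial permutation matrices with mean $F$. They have zero diagonal. Call $(S,Q)$ *regular* if
$$\|S\|_F^2\le(L+1)n,\qquad\langle S,Q\rangle\le\eta^{1/4}n .$$
We have $\mathbf E\langle\Pi_1,\Pi_2\rangle=O(\eta n)$ and $\mathbf E\langle\Pi_1,Q\rangle=O(\sqrt\eta\,n)$. So $(S,Q)$ is regular with sampling probability $1-o(1)$.

Also $\Delta(F,Q)=\mathbf E\Delta(S,Q)/L$, and $|\Delta(S,Q)|\le C_0L\eta n$ always. Taking $L$ large, it suffices to prove that whp
$$-\Delta(S,Q)\le(L+1+o(1))\,\delta_*n\quad\text{for all regular }(S,Q).\tag{11}$$
The union bound over $Q$ accounts only for the "$+1$". This is why an adversarial choice of $Q$ does not move the threshold.

(III) *Decomposition.* Since $\operatorname{tr}S=0$ and $\delta=O(\eta)$, (6) and (8) give
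$$\langle(I-R)SV,(I-R)QV\rangle/r=O(\eta^2n).$$
Write $P=(p/n')R+\tilde P$. For regular $(S,Q)$, (6) then gives $\Delta(S,Q)=T_1+T_2+o(\eta n)$, where
$$T_1=\frac1r\sum_i\sum_{j\ne\theta(i)}S_{ij}\langle v_j,v_{\theta(i)}\rangle,\qquad T_2=\frac{n'}{pr}\operatorname{tr}(\tilde PN).$$
Here $N=(ZZ'^\top+Z'Z^\top)/2$, with $Z=RSV$ and $Z'=RQV$. The matrix $N$ has rank at most $2r$, and $\|N\|_2=O(n)$.

Applying (8) to each $Q^\top\Pi_l$ and each $\Pi_l$, we get
$$\|Z'^\top Z\|_F\le\sqrt r\,\langle S,Q\rangle+O(n\sqrt{\log n})=o(n\sqrt r).$$
Together with (6) and (7), this gives
$$\|N\|_F^2\le\tfrac12\|V\|_2^2\|SV\|_F^2+\tfrac12\|Z'^\top Z\|_F^2\le\tfrac12(L+1+o(1))\,n^2r .$$

(IV) *Union bound.* Put $\lambda=\delta_*pr/n$. By Lemma E.3 and $\delta_*^2pr=2n\log n$,
$$\log\mathbf E[e^{-\lambda T_2}\mid V]\le\big((L+1)(1-p/n)+o(1)\big)\,n\log n .$$
Next we sum over the choice made by each $\Pi_l$ in each row, dropping injectivity. For every $Q$, the inequality of arithmetic and geometric means gives
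$$\sum_{\Pi_1,\dots,\Pi_L}e^{-\lambda T_1}\le\prod_i\Big(2+\sum_{j\ne i}e^{-\lambda\langle v_i,v_j\rangle/r}\Big)^L\le\Big(2+\frac1n\sum_{i\ne j}e^{-\lambda\langle v_i,v_j\rangle/r}\Big)^{nL}.$$
Each exponential on the right has mean $(1-\lambda^2/r^2)^{-r/2}=n^{p/n+o(1)}$. By Markov's inequality, the right side is whp at most $\exp\{(L(1+p/n)+o(1))\,n\log n\}$.

There are at most $n^n$ choices of $Q$. Given such a $V$, the sum of $e^{-\lambda(T_1+T_2)}$ over all regular pairs thus has expectation at most $\exp\{(2L+2+o(1))\,n\log n\}$. Markov's inequality and $2n\log n/\lambda=\delta_*n$ prove (11). ∎

### Proof of Claim 2

We use the relation $\approx$ and the lemmas of Appendix E. Let $t=(1-\varepsilon'/2)\delta_*$. Passing to subsequences, we may assume that $d/n$ tends to zero or stays bounded away from zero.

Suppose $d/n$ is bounded away from zero. Put $\ell=p/n\ge n^{-o(1)}$ and $N=Q-\delta I$. Apply Lemma E.4 with a single class to $\operatorname{range}(R-P)$, and multiply the result by $1-\ell$. We obtain $Z$ with $PZ=0$ and
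$$Z\approx(1-\ell)NV+\sqrt{\ell(1-\ell)(1-\delta^2)}\;G .$$
Define
$$\Xi=\frac t{1-t}\Big(-\ell NV+\sqrt{\ell(1-\ell)(1-\delta^2)}\;G\Big).$$
Its entries have variance
$$(1+o(1))\,t^2\ell=(1+o(1))(1-\varepsilon'/2)^2\,\frac{2\log n}r .$$
Lemma E.5 with $f=\mathbf 1$ therefore gives $F$ with $FV\approx\Xi$. The matrix $W=tQ+(1-t)F$ satisfies $WV\approx t\delta V+tZ$ and $\langle W,Q\rangle\ge tn$. Since $t\ge n^{-o(1)}$, Lemma E.6(a) proves the claim.

Suppose $d=o(n)$. Take $\Xi=-tV/(1-t)$ in Lemma E.5 and $W=tI+(1-t)F$, so that $WV\approx0$. Lemma E.6(b) gives $W'\in\mathcal D$ with $\operatorname{tr}W'\ge(1-\varepsilon')\delta_*n$ such that $W'V$ has identical rows. For every $Q$, we then have $PQW'V=0$ and $\langle QW',Q\rangle=\operatorname{tr}W'$. ∎

## Appendix C. Proof of Theorem 3

Here $r=\operatorname{rank}(B^*)$, and feasibility means $PWV=0$. We reduce both directions to a separation problem in five dimensions.

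Equip pairs $z=(a,b)\in\mathbb R^3\times\mathbb R^2$ with the inner product $\kappa\,a^\top a'+\delta\,b^\top b'$. The vectors
$$\mathsf u=((1,0,0),(1,0)),\qquad\mathsf e=((0,0,1),(0,1))$$
are orthonormal. Define the cones
$$\mathcal C_\beta=\{z\perp\mathsf u:\ \langle z,\mathsf e\rangle\ge\sqrt\beta\,\|z\|\}.$$
Within $\mathsf u^\perp$, the dual cone of $\mathcal C_\beta$ is $\mathcal C_{1-\beta}$.

Given a standard Gaussian matrix $G$ independent of $V$, with rows $g_i$, let $Z(z)$ be the matrix with rows
$$z_i=\begin{cases}a_1v_i+a_2v_{\theta(i)}+a_3g_i,&\theta(i)\ne i,\\ b_1v_i+b_2g_i,&\theta(i)=i.\end{cases}$$
The angle condition in the next lemma has the form familiar from Gordon (1988).

**Lemma C.1.** *Given $V$, let $\mathcal W$ be a uniformly distributed subspace of $\operatorname{range}(R)$ of codimension $(\beta+o(1))n$, where $0<\beta<1$. Let $z\perp\mathsf u$ satisfy $a_3,b_2>0$ and $\langle z,\mathsf e\rangle>\sqrt\beta\|z\|$. Then there are $G$, deterministic $z_n\to z'$, and a matrix $Z\approx Z(z_n)$ with columns in $\mathcal W$. Here $z'$ agrees with $z$, except that $0\le a_3'\le a_3$ and $0\le b_2'\le b_2$.*

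*Proof.* Write $\operatorname{av}$ for the average over the two classes of rows, with weights $\kappa,\delta$. Put $\nu=(a_3,b_2)$ and $\mu^2=\kappa(a_1^2+a_2^2)+\delta b_1^2$. The hypothesis says that $\mu^2<(\operatorname{av}\nu)^2/\beta-\operatorname{av}\nu^2$.

Choose $c>0$ such that $\ell=\min(\nu/c,1)$ has average $\beta$. The excess $x=\nu-c\ell$ is supported where $\ell=1$, a set of weight at most $\beta$. Expanding and using Cauchy–Schwarz,
$$\mu^2<c^2\operatorname{av}\ell(1-\ell)+(\operatorname{av}x)^2/\beta-\operatorname{av}x^2\le c^2\operatorname{av}\ell(1-\ell).$$
Hence $\ell\mu/\sqrt{\operatorname{av}\ell(1-\ell)}<\nu$ in both classes. This persists if we move $\ell$ slightly into $(0,1)^2$, keeping its average, and adjust it by $o(1)$ to match the exact codimension.

Let $N$ be the matrix for which $NV$ is the $V$-part of $Z(z)$. Subtract $o(1)\,I$ to make its trace zero, and apply Lemma E.4. ∎

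(I) *Part (a).* Choose $z\perp\mathsf u$ satisfying (4), with $a_3,b_2\ge0$ and $\langle z,\mathsf e\rangle>\sqrt\gamma\|z\|$. Small changes make (4) strict:

- If $b_2>0$, decrease it, then increase $a_1$ and adjust $b_1$.
- Otherwise $a_3>0$. Decrease it, then decrease $a_2$, then scale $z$ down.

We may now also assume $a_3,b_2>0$. Lemma C.1 for $\operatorname{range}(P)$ gives $Z\approx Z(z_n)$ with $PZ=Z$. The limit of $z_n$, which we again call $(a,b)$, satisfies (4) strictly.

Let $z_i$ be the rows of $Z(z_n)$. For a large constant $C_1$, define the scores
$$S_{ij}=Q_{ij}+\langle z_i,v_j\rangle/r-C_1\big(\|v_j\|_2/\sqrt r-1\big)_+ .$$
For small $\varepsilon>0$, call row $i$ *good* if both of the following hold:

- All inner products among $v_i,v_{\theta(i)},g_i$ are within $\varepsilon r$ of their means.
- The cosine between $z_i$ and $v_j$ is at most $\rho+\varepsilon$ for all $j\notin\{i,\theta(i)\}$.

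A single such cosine exceeds $\rho+\varepsilon$ with probability at most $(1-(\rho+\varepsilon)^2)^{(r-1)/2}\le n^{-1-c}$. So whp at most $n^{1-c}$ rows are bad. Also, whp all $S_{ij}$ are $O(1)$.

Up to errors $O(\varepsilon)$, the scores of good rows are as follows.

- A mismatched row has $S_{ii}=a_1$, $S_{i\theta(i)}\le1+a_2$, and all other scores at most $\rho\|a\|_2$.
- A correctly matched row has $S_{ii}=1+b_1$, and all other scores at most $\rho\|b\|_2$.

By strictness in (4), $S_{ij}-S_{ii}\le-c$ for all good $i$ and all $j\ne i$.

Let $W$ be a maximizer. Then $\langle Z,HV\rangle=0$, and $H$ has zero row and column sums. Hence
$$0\le\langle H,Q\rangle\le\sum_{i\ne j}W_{ij}(S_{ij}-S_{ii})+n^{1/2-c}\|HV\|_F .$$
Bounding the contribution of bad rows by Cauchy–Schwarz, we obtain
$$\|h\|_1\le n^{1/2-c}\big(\|h\|_2+\|HV\|_F\big).\tag{12}$$
Since $\|h\|_2\le\sqrt n$ and $\|HV\|_F\le2\|V\|_F$, this gives $\|h\|_1=o(n)$.

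Now let $\alpha\ge12$. Whp, for all $i\ne j$,
$$\frac{\langle v_i,v_i-v_j\rangle}{\|v_i\|_2}\ge\sqrt r-(\sqrt2+2+o(1))\sqrt{\log n}\ge1 .$$
Row $i$ of $HV$ is $\sum_jW_{ij}(v_j-v_i)$, so it has norm at least $h_i$. The columns of $HV$ lie in $\mathbf 1^\perp\cap\ker P$, a uniformly distributed subspace of $\mathbf 1^\perp$ of codimension $p$. Lemma E.2 therefore gives
$$\|h\|_2\le\|HV\|_F\le Cn^{-1/2}\|HV\|_1\le n^{-1/2+o(1)}\|h\|_1 .$$
With (12), this forces $h=0$.

(II) *Part (b).* Fix $\gamma'\in(\gamma_*,\gamma)$. Let $\mathcal K$ be the set defined by (4), with $\rho$ replaced by some $\rho'<\rho$ and the first constraint relaxed to $a_1-a_2\ge1-\varepsilon$.

The sets $\mathcal K\cap\mathsf u^\perp$ are uniformly bounded for $\rho'$ near $\rho$, because $a_1\ge0$ forces $b_1\le0$. By compactness, $\mathcal K$ is disjoint from $\mathcal C_{\gamma'}$ when $\rho-\rho'$ and $\varepsilon$ are small. So there is $x\ne0$ with $\langle x,\cdot\rangle\le0$ on $\mathcal K$ and $\langle x,\cdot\rangle\ge0$ on $\mathcal C_{\gamma'}$.

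The constraints defining $\mathcal K$ are strictly feasible. Conic duality for $\sup_{\mathcal K}\langle x,\cdot\rangle$ gives multipliers $t,f_1,f_2\ge0$ and vectors $\xi_1,\xi_2$ with $\|\xi_j\|_2\le\rho'f_j$ such that
$$x=\big((-t-f_1,\;t,\;0)+\xi_1,\ \ (-f_2,\;0)+\xi_2\big),\qquad\delta f_2\le(1-\varepsilon)\kappa t.\tag{13}$$
Moreover, $z=x-\langle x,\mathsf u\rangle\mathsf u$ lies in $\mathcal C_{1-\gamma'}$. We can arrange that
$$t,f_1,f_2>0,\qquad\|\xi_j\|_2<\rho f_j,\qquad\delta f_2<\kappa t.\tag{14}$$

- If $z=0$, then $x$ is a nonzero multiple of $\mathsf u$. By (13), we get successively $f_2>0$, $t>0$ and $f_1>0$, and (14) holds.
- If $z\ne0$, then $\langle z,\mathsf e\rangle>\sqrt{1-\gamma}\,\|z\|$. This condition is open, so we can perturb the multipliers to obtain (14). By changing signs and perturbing, we can also make the last coordinates of $\xi_1,\xi_2$ positive.

Scale everything so that $t+f_1\le1$ and $f_2\le1$.

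If $z\ne0$, apply Lemma C.1 to $\operatorname{range}(R-P)$ with $\beta=1-\gamma$, and put $x_n=z_n+\langle x,\mathsf u\rangle\mathsf u$. If $z=0$, put $x_n=x$. Since $Z(\mathsf u)=V$, we have $PZ(x_n)\approx0$ in both cases. The vector $x_n$ has the form (13), with vectors $\xi_{j,n}$ satisfying $\limsup\|\xi_{j,n}\|_2<\rho f_j$.

Let $f\in\mathbb R^n$ equal $f_1$ on mismatched rows and $f_2$ on the others. Apply Lemma E.5 with $\Xi=Z((\xi_{1,n}/f_1,\ \xi_{2,n}/f_2))$ to obtain $F$. Form $W$ by adding to $F$:

- in each mismatched row, weight $t$ at $(i,\theta(i))$ and weight $1-t-f_1$ at $(i,i)$;
- in each correctly matched row, weight $1-f_2$ at $(i,i)$.

Then $WV\approx V+Z(x_n)$, so $PWV\approx0$. Also
$$\langle W,Q\rangle\ge(\delta+\kappa t-\delta f_2-o(1))\,n .$$
By (14) and Lemma E.6(a), the optimal value exceeds $\operatorname{tr}\Theta^*$ by $cn$. Hence $\|\widehat\Theta-\Theta^{*\top}\|_1\ge cn$. ∎

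## Appendix D. Proof of Proposition 1

Normalize $\|B^*\|_F=1$. Put $M=XB^*$ and $s=\sigma\sqrt m=\mathsf{SNR}^{-1/2}$. We may assume $\eta,s\le1$, so that $pm\ge n\log n$.

With probability $1-C/n$, we have $\max_iP_{ii}\le Cp/n$, and the following bounds hold for all $H=\Pi-I$, where $\Pi\in\mathcal P$ moves $k$ points:
$$\sigma\|HE\|_F+\sigma\sqrt{n/p}\,\|PHE\|_F\le Cs\sqrt k,\qquad\frac np\,\sigma\,|\langle PHY_0,E\rangle|\le Csk.\tag{15}$$

The first bound follows from Gaussian concentration, from $\|PH\|_F^2\le Ckp/n$, and from a union bound over at most $n^k$ permutations.

For the second, split $Y_0=M+\sigma E$. Given $X$, the term $\langle PHM,E\rangle$ is Gaussian, with variance $O(kp/n)$ by Lemma 1. It is thus uniformly $O(k\sqrt{p\log n/n})$. The term $\langle PHE,E\rangle$ is a signed sum of $2k$ entries of $PEE^\top$. Each entry equals
$$mP_{ij}+O\big(\sqrt{P_{ii}\,m\log n}\big)=O(mp/n).$$
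This proves (15).

Let $H=\Theta_tQ-I$ and $H'=\Theta_{t+1}Q-I$, with $k$ and $k'$ mismatches respectively. Comparing $\Theta_{t+1}$ with $Q^\top$ in (3) gives
$$\tfrac12\|H'Y_0\|_F^2\le\langle H'Y_0,HY_0\rangle-\frac np\langle PH'Y_0,PHY_0\rangle-\frac np\,\sigma\langle PH'Y_0,E\rangle .$$
We have $\|H\|_{\mathcal M}\le2\sqrt k$ and $\operatorname{tr}H=-k$, and likewise for $H'$. Apply Lemma 1, (15), and (7) averaged over the matrices $U$. The terms $\langle H,H'\rangle$ cancel. With $\xi=C(\eta+s)$, we obtain
$$(1-\xi)k'\le kk'/n+2\xi\sqrt{kk'}+\xi k' .$$
If $1-k/n\ge6\xi$, then $4\xi k'\le2\xi\sqrt{kk'}$, that is, $k'\le k/4$. ∎

## Appendix E. Auxiliary Results

**Lemma E.1** (Krahmer et al., 2014, Theorem 3.5 with Dudley's bound, applied to $I_l\otimes Z^\top$). *Let $\mathcal Z$ be a set of $n\times r$ matrices of Frobenius norm at most $D$, and let $G$ be an $n\times l$ standard Gaussian matrix. With $\mathcal N$ denoting covering numbers and $s\ge1$, put*
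$$\mathcal J(\mathcal Z)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal Z,\|\cdot\|_2,u)}\,du,\qquad\Gamma=\mathcal J(\mathcal Z)+\sqrt s\,D .$$
*Then*
$$\Big\|\sup_{Z\in\mathcal Z}\|G^\top Z\|_F\Big\|_{L_s}\le C(\Gamma+\sqrt l\,D),\qquad\Big\|\sup_{Z\in\mathcal Z}\big|\|G^\top Z\|_F^2-l\|Z\|_F^2\big|\Big\|_{L_s}\le C\,\Gamma(\Gamma+\sqrt l\,D).$$

**Lemma E.2** (Kashin, 1977). *Fix $\beta>0$, and let $A$ be an $n\times D$ standard Gaussian matrix with $D\ge\beta n$. Whp, $\|z\|_2\le C_\beta\|z\|_1/\sqrt n$ for all $z\in\ker A^\top$.*

**Lemma E.3.** *Let $P$ be a uniformly random rank-$p$ projection on $\mathbb R^{n'}$, and put $\tilde P=P-(p/n')I$. If $N$ is symmetric with rank $l=o(n')$ and $\|N\|_2=o(n')$, then*
$$\log\mathbf Ee^{\operatorname{tr}(\tilde PN)}\le(1+o(1))\frac{p(n'-p)}{n'^3}\|N\|_F^2+\frac{2l^2\|N\|_2}{n'} .$$

*Proof.* By invariance, we may fix $P$ and reveal the eigenvectors of $N$ one at a time, as a uniformly random frame. The next vector $o$ is uniform on the sphere of a subspace of dimension $\nu\ge n'-l$. The compression $A$ of $\tilde P$ to that subspace satisfies
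$$|\operatorname{tr}A|\le l,\qquad\|A\|_2\le1,\qquad\|A\|_F^2\le p(n'-p)/n' .$$
Let $g$ be standard Gaussian in the subspace. Jensen's inequality in the radius of $g$ gives, for $|t|<\nu/2$,
$$\log\mathbf Ee^{t\,o^\top Ao}\le\log\mathbf Ee^{t\,g^\top Ag/\nu}\le\frac{|t|\,l}\nu+\frac{t^2\|A\|_F^2}{\nu^2(1-2|t|/\nu)} .$$
Sum over the nonzero eigenvalues $t$ of $N$. ∎

In the remaining lemmas, $r=n^{o(1)}$. For random matrices with $n$ rows and $n^{o(1)}$ columns, we write $A\approx B$ if $\|A-B\|_F^2\le n^{1-c}$ whp for some $c>0$. The matrix $G$ is $n\times r$, standard Gaussian and independent of $V$; it may be defined on an enlarged probability space.

**Lemma E.4.** *Split the rows into one or two classes, each of size at least $cn$. Let $\ell_i\in[n^{-o(1)},1-c]$ be constant on classes, with integer sum $D$, and put $\varsigma=\sum_i\ell_i(1-\ell_i)$. Given $V$, let $\mathcal W$ be a uniformly distributed subspace of $\operatorname{range}(R)$ of codimension $D$. If $N$ is deterministic with $\operatorname{tr}N=0$ and $\|N\|_2=O(1)$, then there are $G$ and a matrix $Z$ with columns in $\mathcal W$ such that*
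$$Z\approx NV+\frac{\|N\|_F}{\sqrt\varsigma}\operatorname{diag}(\ell)\,G .$$

*Proof.* Write $\mathcal W=\operatorname{range}([\bar V\;A])^\perp$, where $A$ is an independent $n\times D$ standard Gaussian matrix with rows $a_i$. Put
$$\Lambda=\operatorname{diag}\Big(\frac{\ell_i}{1-\ell_i}\Big),\qquad\Gamma=(A^\top\Lambda A)^{-1},\qquad T=I-\Lambda A\Gamma A^\top .$$
Then $A^\top T=0$. Also $\|T\|_2\le n^{o(1)}$, because $\Lambda^{-1/2}T\Lambda^{1/2}$ is an orthogonal projection. For scalars, write $\simeq$ for equality up to $O(n^{-c})$, whp and uniformly in the indices.

*Entries of $T$.* We use a leave-one-out calculation of the kind in El Karoui et al. (2013). Let $\Gamma_i$ be $\Gamma$ computed without row $i$, so that
$$\Gamma a_i=\frac{\Gamma_ia_i}{1+\Lambda_{ii}\,a_i^\top\Gamma_ia_i} .$$
Whp, $\Gamma$ and all its versions with up to two rows removed have spectral norm at most $n^{-1+o(1)}$. The Hanson–Wright inequality and the rank-one update formula give
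$$a_i^\top\Gamma_ia_i\simeq\operatorname{tr}\Gamma,\qquad n\|\Gamma_ia_i\|_2^2\simeq n\operatorname{tr}\Gamma^2 .$$
The identity $\sum_i\Lambda_{ii}a_i^\top\Gamma a_i=D$ becomes
$$\frac1n\sum_i\frac{\Lambda_{ii}\operatorname{tr}\Gamma}{1+\Lambda_{ii}\operatorname{tr}\Gamma}\simeq\frac1n\sum_i\ell_i .$$
The left side increases in $\operatorname{tr}\Gamma$, equals the right side at $1$, and has slope at least $n^{-o(1)}$ near $1$. Hence $\operatorname{tr}\Gamma\simeq1$ and $T_{ii}\simeq1-\ell_i$. The identity $\operatorname{tr}\Gamma=\sum_i\Lambda_{ii}\|\Gamma a_i\|_2^2$ then gives $n\operatorname{tr}\Gamma^2\simeq n/\varsigma$.

For $j\ne i$ we have $T_{ij}=-(\ell_i+O(n^{-c}))\,a_i^\top\Gamma_ia_j$. Applying Hanson–Wright in $a_i$ once more, we find for each class $J$ that
$$\sum_{j\in J\setminus\{i\}}T_{ij}^2\simeq\ell_i^2\sum_{j\in J\setminus\{i\}}\|\Gamma_ia_j\|_2^2\simeq\frac{\ell_i^2}\varsigma\sum_{j\in J}(1-\ell_j)^2 .$$

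*Invariance.* The law of $T$ is invariant under conjugation by orthogonal maps that act separately on the classes. The same holds for $T^\top I_JT$, where $I_J$ is the coordinate projection onto a class $J$. Consider bilinear forms of these matrices in $n^{o(1)}$ fixed unit vectors. By concentration on the sphere, each matrix may be replaced, up to $\simeq$, by its diagonal averaged within classes. For $T$ this diagonal is $1-\ell_j$. For $T^\top I_JT$ it is
$$(1-\ell_j)^2\big(\mathbb I(j\in J)+|J|\,\ell_J^2/\varsigma\big).$$

Condition on $V$. Put $M=NV$, $Z'=T\operatorname{diag}(1-\ell)^{-1}M$ and $E'=Z'-M$. By the preceding paragraph, the projection of the block $E'_J$ onto $\operatorname{range}(M_J)$ is $\approx0$. Moreover, entrywise,
$$\frac{E_J'^\top E'_J}{|J|}\simeq\frac{\ell_J^2}\varsigma M^\top M\simeq\frac{\ell_J^2\|N\|_F^2}\varsigma I_r .$$
The remaining parts of the blocks $E'_J$ are jointly invariant under separate rotations of the spaces $\operatorname{range}(M_J)^\perp$. Their polar factors can thus be taken to be independent uniform frames. Multiply each frame by the square root of an independent Wishart matrix, and add an independent Gaussian component in $\operatorname{range}(M_J)$. This produces a matrix $G$ that is standard Gaussian given $V$, with
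$$E'\approx\|N\|_F\operatorname{diag}(\ell)\,G/\sqrt\varsigma .$$

*Projection.* The columns of $Z'$ lie in $\ker A^\top$. Since $\operatorname{tr}N=0$, we have $\bar V^\top Z'/n\simeq\bar V^\top NV/n\simeq0$. Whp, the projection of $\bar V$ onto $\ker A^\top$ has smallest singular value at least $c\sqrt n$. So the projection $Z$ of $Z'$ onto $\mathcal W$ satisfies $Z\approx Z'$. ∎

The next lemma is a two-sided form of soft covering (Wyner, 1975).

**Lemma E.5.** *Let $f\in[0,1]^n$ be deterministic with $\sum_if_i\ge cn$. Let each row $\xi_i$ of $\Xi$ be a deterministic linear combination of $v_i,v_{\theta(i)},g_i$, so that $\xi_i\sim N(0,s_i^2I_r)$. Suppose $s_i<1$ and $(1-s_i^2)^{-r/2}\le n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$. Then there is a matrix $F\ge0$ with*
$$F\mathbf 1\le f,\qquad F^\top\mathbf 1\le f,\qquad F\mathbf 1\approx f,\qquad FV\approx\operatorname{diag}(f)\,\Xi .$$

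*Proof.* For $j\notin\{i,\theta(i)\}$, let $L_{ij}$ be the density of $N(\xi_i,(1-s_i^2)I)$ with respect to $N(0,I)$, evaluated at $v_j$. Then
$$\mathbf E[L_{ij}\mid\xi_i]=\mathbf E[L_{ij}\mid v_j]=1,\qquad\mathbf E[L_{ij}v_j\mid\xi_i]=\xi_i .$$
A Gaussian integral and Bernoulli's inequality give
$$\mathbf EL_{ij}^{1+\varepsilon}=(1-s_i^2)^{-\varepsilon r/2}(1-\varepsilon^2s_i^2)^{-r/2}\le n^{(1-\varepsilon)(\varepsilon+\varepsilon^2)}=n^{\varepsilon-\varepsilon^3}.$$
The same bound, up to a constant, holds for $L_{ij}$ times the absolute value of a coordinate of $v_j$. Indeed, under the law tilted by $L_{ij}^{1+\varepsilon}$, that coordinate is centered Gaussian with variance at most $2/(1-\varepsilon)$.

Set $F_{ij}=f_if_jL_{ij}/\sum_lf_l$ for $j\notin\{i,\theta(i)\}$, and $F_{ij}=0$ otherwise. Given $\xi_i$, the terms in row $i$ are independent. Given $v_j$, the terms in column $j$ split into three families of independent terms, by three-coloring the cycles of $\theta$.

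For independent centered variables, $\mathbf E|\sum_j U_j|^{1+\varepsilon}\le2\sum_j\mathbf E|U_j|^{1+\varepsilon}$ (von Bahr and Esseen, 1965). So every entry of $F\mathbf 1-f$, of $F^\top\mathbf 1-f$ and of $FV-\operatorname{diag}(f)\Xi$ has expected absolute value $O(n^{-c})$. Whp their $\ell_1$-norms are at most $n^{1-c}$.

Scale down first the rows and then the columns whose sums exceed $f$, as in Altschuler et al. (2017). This changes $F$ by at most $2n^{1-c}$ in $\ell_1$-norm. All errors now have entries $O(\log n)$ whp, so the $\ell_1$-bounds imply the claim. ∎

**Lemma E.6.** *Let $W$ be doubly substochastic with $W\mathbf 1\approx\mathbf 1$. Suppose that either*

*(a) $\liminf d/n>0$ and $PWV\approx0$, or*

*(b) $WV\approx0$.*

*For fixed $\omega\in(0,1)$, whp there is $W'\in\mathcal D$ with $PW'V=0$ and*
$$\langle W',Q\rangle\ge(1-\omega)\langle W,Q\rangle-n^{1-c}\quad\text{for all }Q\in\mathcal P.$$
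*In case (b), $W'V$ has identical rows.*

*Proof.* In case (b), first set to zero the rows of $W$ in which $WV$ has norm above $n^{-c}$. For small $c$, at most $n^{1-c}$ rows are affected.

In both cases, let $a=\mathbf 1-W\mathbf 1$ and $b=\mathbf 1-W^\top\mathbf 1$. These vectors are nonnegative and have a common mean $\mu=O(n^{-c})$. The matrix
$$W_1=(1-\omega)\Big(W+\frac{a\mathbf 1^\top+\mathbf 1b^\top-\mu\mathbf 1\mathbf 1^\top}n\Big)+\frac{\omega\,\mathbf 1\mathbf 1^\top}n$$
is doubly stochastic, with all entries at least $\omega/(2n)$. Up to a matrix with identical rows, $W_1V$ equals
$$E_1=(1-\omega)\big(WV+a\mathbf 1^\top V/n\big).$$

There is a matrix $E_0$ with entries $O(n^{-c})$ and $PE_0=PE_1$. In case (b), take $E_0=E_1$. In case (a), apply Lemma E.2 to $\operatorname{range}(P)\subset\ker X^\top$. By the Hahn–Banach theorem, for each vector $x$ there is $x'$ with $Px'=Px$ and $\|x'\|_\infty\le C\|Px\|_2/\sqrt n$. Apply this to the columns of $E_1$.

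Center the columns of $E_0$, and let $V_c$ be $V$ with centered columns. Put
$$W'=W_1-E_0(V_c^\top V_c)^{-1}V_c^\top .$$
The correction has zero row and column sums and entries $O(n^{-1-c})$, so $W'\in\mathcal D$. Finally, $W'V=W_1V-E_0$, and $W'\ge(1-\omega)W$ entrywise outside the rows set to zero. These two facts give the assertions. ∎
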